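\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Pry}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rT}{\varrho_T}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\dens}{\mathfrak{d}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On a formula for optimal alignment strength in the\\ correlated Bernoulli random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph matching seeks the vertex bijection between two graphs that has the fewest edge disagreements. For correlated Bernoulli random graphs, total correlation predicts the outcome in some families of parameters but not in others. We give a formula that holds for arbitrary Bernoulli parameters, edge correlations and seeds, subject only to a density condition. The optimal alignment strength is the maximum, over doubly stochastic matrices, of a total correlation plus an explicit entropic term, the \emph{phantom correlation}. The error is $o(\sqrt{\log n/n})$, finer than the scale of the matchability transition, and the formula gives a necessary and sufficient condition for stable recovery of almost all vertices. We use it to settle the Phantom Alignment Strength Conjecture asymptotically for optimal matching, and to find the sharp edge correlation threshold for latent position graphs. We also disprove a conjecture on the mean squared error of the modified alignment strength.\\

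\noindent {\bf Keywords:} graph matching, alignment strength, total correlation, phantom alignment strength, variational formula.
\end{abstract}

\section{Overview}

Given two graphs on $n$ vertices with a hidden natural alignment, the standard way to estimate that alignment is to minimize the number of edge disagreements over all bijections. The quality of a bijection is reported by its \emph{alignment strength}. Two basic questions are how large the optimal alignment strength is, and whether the optimizer is near the natural alignment.

In the correlated Bernoulli random graph model, the strength of the \emph{natural} alignment is a consistent estimator of the total correlation $\rT$ \cite{TotCor}. Fishkind, Athreya, Meng, Lyzinski and Priebe \cite{Source} developed the estimation theory of $\rT$, motivated by experiments in which it governs matchability. Those experiments concern special families, and \cite{TotCor} asks for theorems that account for matchability throughout the model. The difficulty is that false bijections also gain strength by chance. The Phantom Alignment Strength Conjecture \cite{Phantom} describes this effect when the Bernoulli parameters are independent and identically distributed.

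For Erd\H{o}s--R\'enyi graphs, Wu, Xu and Yu \cite{WXY} found sharp recovery thresholds, and Du, Gong and Huang \cite{DGH} found the optimal overlap of two independent graphs. For heterogeneous graphs there are sufficient conditions for recovery by various estimators \cite{LS,RS,DFW}, and Vassaux \cite{Vassaux} has obtained sharp results in sparse models. We know of no earlier formula for the optimum under general parameters.

{\bf We present a general formula and then its applications.}

{\bf The general formula:} Theorem \ref{thm:main} determines the optimal alignment strength up to $o(\sqrt{\log n/n})$. It assumes no block structure, smoothness, low rank or asymmetry of the parameters. Corollary \ref{cor:match} reads off from it the fraction of correctly matched vertices and characterizes stable matchability.

{\bf The applications:} Theorem \ref{thm:phantom} proves the ``hockey stick'' law of the Phantom Alignment Strength Conjecture and identifies the phantom value. The conjecture's exact recovery clause turns out to be true with $o(n)$ seeds and false with linearly many. Theorem \ref{thm:latent} shows that for latent position graphs in dimension $d\le 3$, the critical edge correlation carries the factor $\sqrt{1-d/4}$. Separately, Theorem \ref{thm:mse} disproves the conjecture that concludes \cite{Source}.

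Several ideas in the proofs come from earlier work. The upper bound uses the pinning lemma of \cite{Montanari,RT}. The lower bound adapts the rounding of Arora, Frieze and Kaplan \cite{AFK}, and it amplifies a weak second moment bound by concentration, as in \cite{Frieze,DGH}. Imposing an entropy constraint on every subconfiguration follows the nonhierarchical random energy model \cite{BK}. Splitting the cost of an edge between its ends follows Hajek \cite{Hajek}, whose allocations are also used in \cite{Vassaux}.

Section \ref{sec:model} has the definitions, Section \ref{sec:results} the statements, and Section \ref{sec:pf} the proofs.

\section{Correlated Bernoulli Random Graphs \label{sec:model}}

\begin{definition} ({\bf Correlated Bernoulli Random Graph Model})
Each of the $N=\binom n2$ pairs $e=\{i,j\}\subseteq[n]$ has parameters $p_e,\varrho_e\in[0,1]$. Its adjacency indicators $X_e,Y_e$ in the two graphs are Bernoulli$(p_e)$ with correlation $\varrho_e$, and the vectors $(X_e,Y_e)$ are independent.
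\end{definition}

Write $v_e:=p_e(1-p_e)$, $p_{ii}:=v_{ii}:=0$, and $P:=(p_{ij})$. Define
\[
\mu:=\frac1N\sum_e p_e,\qquad \kappa:=N\mu(1-\mu),\qquad
\rT:=1-\frac1\kappa\sum_e(1-\varrho_e)v_e,\qquad \eta:=\sqrt{\frac{\log n}{n}}.
\]
All parameters may depend on $n$. We call the model \emph{dense} if
\[
\max_e p_e=O(\mu(1-\mu))\qquad\text{and}\qquad n\mu^2/\log n\to\infty .
\]
In particular, every model with $\mu$ bounded away from $0$ and $1$ is dense.

\subsection{Important statistics and functions of the parameters}

Fix a set of \emph{seeds}, possibly empty. Let $\Sy$ be the set of permutations of $[n]$ fixing every seed, and let $\DS$ be the set of doubly stochastic matrices with $D_{ii}=1$ at every seed. Identify $\pi\in\Sy$ with the matrix having ones at the positions $(i,\pi(i))$. The \emph{match ratio} is $m(D):=\frac1n\operatorname{tr}D$; note that it counts the seeds. With $\dens_X,\dens_Y$ denoting the edge densities, put
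\[
\Delta(\pi):=\sum_e(X_e-Y_{\pi e})^2,\qquad
\st(\pi):=1-\frac{\Delta(\pi)/N}{\dens_X(1-\dens_Y)+(1-\dens_X)\dens_Y}.
\]
An \emph{optimal match} $\hat\pi$ is any maximizer of $\st$ on $\Sy$.

A \emph{link} is an ordered pair $u=(i,a)\in[n]^2$, read as ``$i$ is matched to $a$.'' We regard a map $[n]\to[n]$ as its set of links. For $u=(i,a)$ and $u'=(j,b)$, write $u<u'$ if $i<j$, and in that case put
\[
c_{uu'}:=\tfrac12(p_{ij}-p_{ab})^2+\varrho_{ij}v_{ij}\mathbf 1[(a,b)\ne(i,j)],\qquad w_{uu'}:=v_{ij}v_{ab}.
\]

\begin{definition}
For $D\in\DS$ let $\ell_u:=\log(1/D_u)$, with $D_u\ell_u:=0$ if $D_u=0$, and define
\begin{align}
C(D)&:=\sum_{u<u'}D_uD_{u'}c_{uu'},\nonumber\\
\Gamma(D)&:=\inf_{\lambda\in(0,\infty)^{n\times n}}\Big\{\sum_uD_u\ell_u\lambda_u+\sum_{u<u'}\frac{D_uD_{u'}w_{uu'}}{2\min(\lambda_u,\lambda_{u'})}\Big\}.\label{eq:Gamma}
\end{align}
The \emph{total correlation of $D$} is $\rT(D):=\rT-C(D)/\kappa$. The \emph{phantom correlation of $D$} is $\varrho_P(D):=\Gamma(D)/\kappa$. Their sum is denoted $\Psi(D)$.
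\end{definition}

At the identity matrix, $\Psi$ equals $\rT$. Since $\Psi$ is upper semicontinuous, it attains its maximum.

\section{The Results \label{sec:results}}

Our main result is the following.

\begin{theorem}\label{thm:main}
In every dense model, with any seeds,
\[
\st(\hat\pi)=\max_{D\in\DS}\{\rT(D)+\varrho_P(D)\}+o_\Pry(\eta).
\]
More generally, for every fixed Lipschitz function $f:[0,1]\to\mathbb R$,
\begin{equation}\label{eq:main}
\max_{\pi\in\Sy}\{\st(\pi)+\eta f(m(\pi))\}=\max_{D\in\DS}\{\Psi(D)+\eta f(m(D))\}+o_\Pry(\eta).
\end{equation}
\end{theorem}

Theorem \ref{thm:main} is proved in Sections \ref{sec:prelim}--\ref{sec:lower}.

\begin{remark}
We show in Section \ref{sec:prelim} that
\begin{equation}\label{eq:primal}
\Gamma(D)=\max\Big\{\sum_{u<u'}D_uD_{u'}\sqrt{2w_{uu'}(y_{uu'}+y_{u'u})}\ :\ y\ge0,\ \sum_{u'}D_{u'}y_{uu'}\le\ell_u\ \text{for all }u\Big\},
\end{equation}
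where $y$ is indexed by ordered pairs of links in the support of $D$ that lie in different rows. This explains the name. A chance correlation $r$ between $X_{ij}$ and $Y_{ab}$ gains $r\sqrt{w_{uu'}}$ and costs $r^2/2$ in log-probability. The cost is split between the two links, and link $u$ can spend at most $\log(1/D_u)$.
\end{remark}

\begin{example}
Take independent Erd\H{o}s--R\'enyi graphs without seeds, so that $C$ is negligible. A constant $\lambda$ gives $\varrho_P(D)\le(2+o(1))\eta$. By convexity and symmetry, equality holds at the matrix with all entries $1/n$. Thus $\st(\hat\pi)=(2+o_\Pry(1))\eta$, in agreement with the dense case of \cite[Theorem 1.1]{DGH}.
\end{example}

Call the model \emph{stably matchable} if for each $\epsilon>0$ there is $\delta>0$ such that, with high probability, every $\pi\in\Sy$ with $m(\pi)\le1-\epsilon$ has $\st(\pi)\le\st(\id)-\delta\eta$. Then every nearly optimal match is correct on all but $o(n)$ vertices.

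\begin{corollary}\label{cor:match}
Suppose the model is dense.\\
{\bf a)} Fix $J\subseteq[0,1]$ and $\epsilon,\delta>0$. Suppose that, for large $n$, every $D\in\DS$ with $m(D)$ within $\epsilon$ of $J$ has $\Psi(D)\le\max_\DS\Psi-\delta\eta$. Then with high probability no optimal match has its match ratio in $J$.\\
{\bf b)} The model is stably matchable if and only if for each $\epsilon>0$ there is $\delta>0$ such that, for large $n$, every $D\in\DS$ with $m(D)\le1-\epsilon$ has $\rT(D)+\varrho_P(D)\le\rT-\delta\eta$.
\end{corollary}

We turn to the setting of \cite{Phantom}. The $p_e$ are drawn independently from a distribution $F$ with fixed mean $p\in(0,1)$, all edge correlations equal $\varrho_E$, and there are $s$ seeds. Both $F$ and $\varrho_E$ may depend on $n$. Here $\rT=\varrho+O_\Pry(1/n)$, where
\[
\varrho:=1-(1-\varrho_E)\Big(1-\frac{\operatorname{Var}F}{p(1-p)}\Big).
\]
The \emph{restricted} alignment strength $\st_r$ is computed on the subgraphs induced by the nonseeds. For optimal matching, the conjecture asserts that $\st_r(\hat\pi)\approx\max(\rT,\hat q)$ for some $\hat q$ depending only on $n,s,p$. It also asserts that $\hat\pi$ is far from the identity when $\rT\le\hat q$, and equals the identity when $\rT>\hat q$.

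\begin{theorem}\label{thm:phantom}
In this setting suppose $s/n\to\sigma<1$, let $\hat q:=2\sqrt{\log n/(n+s)}$, and fix $\epsilon>0$.\\
{\bf a)} $\st_r(\hat\pi)=\max(\rT,\hat q)+o_\Pry(\hat q)$.\\
{\bf b)} The fraction of correctly matched nonseeds tends in probability to $0$ if $\varrho\le(1-\epsilon)\hat q$, and to $1$ if $\varrho\ge(1+\epsilon)\hat q$.\\
{\bf c)} With high probability, $\hat\pi=\id$ if $\varrho\ge(2+\epsilon)\eta$, and $\hat\pi\ne\id$ if $\varrho\le(2-\epsilon)\eta$.
\end{theorem}

The thresholds in b) and c) agree exactly when $\sigma=0$. The positive half of c) follows from \cite{WXY}. A similar gap between two thresholds is known for attributed Gaussian graphs \cite{YG}.

Next we evaluate the formula in a family where $\rT$ does not determine matchability. Let $x_1,x_2,\dots$ be independent points of $[0,1]^d$ with a common density bounded above and away from zero. Let $p_{ij}=W(x_i,x_j)$, where $W$ is a fixed symmetric Lipschitz function with values in $(0,1)$ such that, for some $c>0$,
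\[
\int(W(x,z)-W(x',z))^2\,dz\ge c|x-x'|^2\quad\text{for all }x,x'.
\]
This includes random dot product graphs with positions in a $d$-dimensional box and inner products in $(0,1)$. The case $d=0$ is Erd\H{o}s--R\'enyi. For $t\in[0,1]^n$ vanishing on the seeds, define
\begin{align*}
A(t)&:=\sum_{i<j}\varrho_{ij}v_{ij}(t_i+t_j-t_it_j),\qquad A_1(t):=\sum_{i<j}v_{ij}(t_i+t_j-t_it_j),\\
B(t)&:=\inf_{\lambda\in(0,\infty)^n}\Big\{\log n\sum_it_i\lambda_i+\sum_{i<j}\frac{v_{ij}^2}{2}\Big(\frac{t_it_j}{\min(\lambda_i,\lambda_j)}+\frac{t_i(1-t_j)}{\lambda_i}+\frac{t_j(1-t_i)}{\lambda_j}\Big)\Big\}.
\end{align*}

\begin{theorem}\label{thm:latent}
Let $\alpha:=\max(0,1-d/4)$. Conditionally on almost every sequence of positions, and for any edge correlations and seeds,
\[
\st(\hat\pi)=\rT+\kappa^{-1}\max_t\{\sqrt\alpha\,B(t)-A(t)\}+o_\Pry(\eta).
\]
Suppose also that there are no seeds and that all edge correlations equal $\varrho_E$. Then $\varrho^*:=\sup_{t\ne0}B(t)/A_1(t)$ is of order $\eta$. For fixed $\epsilon>0$, the model is stably matchable if $\varrho_E\ge(\sqrt\alpha+\epsilon)\varrho^*$. If $\varrho_E\le(\sqrt\alpha-\epsilon)\varrho^*$, then with high probability every optimal match misplaces at least a fixed positive fraction of the vertices.
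\end{theorem}

For $d\in\{1,2,3\}$, this failure occurs although $\rT$ is bounded away from zero.

The last result concerns the natural alignment. In \cite{Source}, a statistic is \emph{balanced} by averaging it over all swaps $X_e\leftrightarrow Y_e$. Balancing $\st(\id)$ gives $\overline{\st}$, and balancing its numerator and denominator separately gives the modified alignment strength $\st'$. It is conjectured there that $\st'$ never has larger mean squared error than $\overline{\st}$.

\begin{theorem}\label{thm:mse}
For every sufficiently large $N$ there are parameters with
$\e(\st'-\rT)^2>\e(\overline{\st}-\rT)^2$.
\end{theorem}

\section{Proof of the Results in Section \ref{sec:results} \label{sec:pf}}

We first prove Theorem \ref{thm:main} and Corollary \ref{cor:match}. Theorem \ref{thm:latent} comes next, because its case $d=0$ is used for Theorem \ref{thm:phantom}. The auxiliary numbers $\delta\in(0,\frac12)$ and $L$ stay fixed as $n\to\infty$. Constants in $O(\cdot)$ do not depend on them unless we say so.

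\subsection{Preliminaries \label{sec:prelim}}

Put $\Lambda:=\kappa\eta$ and $\lambda_0:=\Lambda/(n\log n)$. Density gives
\[
\Lambda\asymp\mu n^{3/2}\sqrt{\log n},\qquad\lambda_0\to\infty,\qquad n^2\mu^2\asymp\lambda_0\Lambda,\qquad c_{uu'}=O(\mu),\qquad w_{uu'}=O(\mu^2).
\]
Since $\sum_uD_u\ell_u\le n\log n$, the choice $\lambda\equiv\lambda_0$ gives $\Gamma(D)=O(\Lambda)$. By the same bounds, moving each $\lambda_u$ to the nearest point of $[\delta\lambda_0,\lambda_0/\delta]$ raises the objective in (\ref{eq:Gamma}) by at most $O(\delta\Lambda)$. We call this \emph{clipping}.

To prove (\ref{eq:primal}), give the constraint at $u$ the multiplier $D_u\lambda_u$. Since
\[
\sup_{y,y'\ge0}\{\sqrt{2w(y+y')}-\lambda y-\lambda'y'\}=\frac{w}{2\min(\lambda,\lambda')},
\]
the Lagrangian dual of (\ref{eq:primal}) is (\ref{eq:Gamma}). If every $\ell_u$ is raised by $\epsilon>0$, then Slater's condition holds, so the maximum is at least $\Gamma(D)$. Letting $\epsilon\to0$ and using compactness shows that there is no duality gap.

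We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $2$ and with total variance at most $V$, exceeds $\sqrt{2Vx}+2x$ in absolute value with probability at most $2e^{-x}$.

Realize the model by taking an independent copy $Y^0$ of $X$ and, independently for each $e$, setting $Y_e=X_e$ with probability $\varrho_e$ and $Y_e=Y^0_e$ otherwise. Define
\[
Z_e:=X_e-p_e,\qquad Z'_e:=Y_e^0-p_e,\qquad \xi_{uu'}:=Z_{ij}Z'_{ab},\qquad Q(\pi):=\sum_eZ_eZ'_{\pi e}.
\]
Along any partial matching, the $\xi_{uu'}$ are independent and centered, with variances $w_{uu'}$. Let $C_1$ denote the part of $C$ coming from the terms $\frac12(p_{ij}-p_{ab})^2$.

\begin{lemma}\label{lem:reduce}
Outside an event of probability $n^{-n}$, every $\pi$ has $|Q(\pi)|=O(\Lambda)$ and $\sum_eX_eY^0_{\pi e}=O(\lambda_0\Lambda)$. With high probability, $\st(\id)=\rT+o(\eta)$ and, uniformly in $\pi$,
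\[
\kappa(\st(\pi)-\rT)=Q(\pi)-C(\pi)+o(\Lambda+C(\pi)).
\]
\end{lemma}

\begin{proof}
The first assertion follows from Bernstein's inequality with $x=3n\log n$ and a union bound. Next, $G(\pi):=\frac12(\Delta(\id)-\Delta(\pi))$ equals
\begin{align*}
Q(\pi)-Q(\id)-C_1(\pi)&+\sum_e\big[(p_{\pi e}-p_e)Z_e+(p_{\pi^{-1}e}-p_e)Z'_e\big]\\
&+\sum_{e:\pi e\ne e}(X_{\pi^{-1}e}-X_e)(Y_e-Y_e^0).
\end{align*}
The first sum has variance at most $C_1(\pi)$. In the second, the term $e$ has mean $-\varrho_ev_e$ and second moment at most $2\varrho_ev_e$. Its terms split into three independent families, by properly $3$-coloring the cycles of $\pi$ on pairs. At most $n/2$ pairs have their ends exchanged by $\pi$, so the mean of the second sum is $C_1(\pi)-C(\pi)+O(n)$. The same union bound now gives
\[
G(\pi)=Q(\pi)-Q(\id)-C(\pi)+O\big(\sqrt{C(\pi)n\log n}+n\log n\big).
\]
The error is $o(\Lambda+C(\pi))$ because $n\log n=o(\Lambda)$. Finally, Chebyshev's inequality gives $Q(\id)=O_\Pry(n)$, $\Delta(\id)=2\kappa(1-\rT)+O_\Pry(n)$, and $N[\dens_X(1-\dens_Y)+(1-\dens_X)\dens_Y]=2\kappa+O_\Pry(n)$. Substitute these into the definition of $\st$.
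\end{proof}

Define
\[
M:=\max_{\pi\in\Sy}\{Q(\pi)-C(\pi)+\Lambda f(m(\pi))\},\qquad
\Phi:=\max_{D\in\DS}\{\Gamma(D)-C(D)+\Lambda f(m(D))\}.
\]
By Lemma \ref{lem:reduce} and comparison with the identity, the maximizers for $M$ and for the left side of (\ref{eq:main}) have $C(\pi)=O(\Lambda)$ with high probability. So Theorem \ref{thm:main} reduces to $M=\Phi+o_\Pry(\Lambda)$.

\begin{lemma}\label{lem:rows}
If a random permutation $\pi$ has mean $D$, then $\e C(\pi)\le2C(D)+O(n)$. Also, with subscripts denoting rows, every $D\in\DS$ satisfies
$\sum_{i,a}D_{ia}\|P_a-(DP)_i\|^2\le4C(D)+O(n)$.
\end{lemma}

\begin{proof}
Such a $\pi$ exists for every $D$, by Birkhoff's theorem. Let $\Pi$ be its matrix and $\Pi'$ an independent copy. In the Frobenius norm,
\begin{align*}
4C_1(D)+O(n)&=\e\|P\Pi'-\Pi P\|^2\\
&=\|PD-DP\|^2+\e\|P(\Pi-D)\|^2+\e\|(\Pi-D)P\|^2 .
\end{align*}
The last term is the sum in the second claim. Moreover,
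\[
4\e C_1(\pi)=\|PD-DP\|^2+\e\|P(\Pi-D)-(\Pi-D)P\|^2
\]
is at most twice the preceding quantity. For the remaining part of $C$, use
$\Pry(\pi(i)\ne i\text{ or }\pi(j)\ne j)\le2(1-D_{ii}D_{jj})$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main} \label{sec:upper}}

We show that $\e M\le\Phi+o(\Lambda)$. Let $\pi$ attain $M$, with ties broken by a fixed rule. By Lemma \ref{lem:reduce}, $\e C(\pi)=O(\Lambda)$.

We first condition on a few values of $\pi$ to make the others nearly pairwise independent. For a deterministic $T\subseteq[n]$, the sum of conditional entropies $\sum_iH(\pi(i)\mid\pi|_T)$ lies in $[0,n\log n]$. Adding $j$ to $T$ lowers it by the sum of mutual informations $\sum_iI(\pi(i);\pi(j)\mid\pi|_T)$. Adding vertices greedily therefore produces $T$ with $|T|\le n/\sqrt{\lambda_0}=o(n)$ and
\[
\sum_{i,j}I(\pi(i);\pi(j)\mid\pi|_T)\le\sqrt{\lambda_0}\,n\log n=o(\Lambda).
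\]
For each possible value $\tau$ of $\pi|_T$, let $D^\tau:=\e[\pi\mid\pi|_T=\tau]\in\DS$. Inside expectations, $\tau$ means $\pi|_T$. For any numbers $g^\tau_{uu'}\in[0,1]$, put
\[
E_1:=\e\sum_{u<u'\in\pi}g^\tau_{uu'},\qquad E_2:=\e\sum_{u<u'}D^\tau_uD^\tau_{u'}g^\tau_{uu'}.
\]
The triangle inequality in $\ell^2$ and the bound $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ give $(\sqrt{E_1}-\sqrt{E_2})^2=o(\Lambda)$. Hence
\begin{equation}\label{eq:dec}
E_1=E_2+o(\Lambda)\quad\text{whenever either one is }O(\Lambda).
\end{equation}
Taking $g=c$ gives $\e C(\pi)=\e C(D^\tau)+o(\Lambda)$. Taking $g=\Lambda n^{-2}\mathbf1[a=i,b=j]$ gives $\e m(\pi)^2=\e m(D^\tau)^2+o(1)$. Since $m(D^\tau)$ is the conditional mean of $m(\pi)$, it follows that $\e f(m(\pi))=\e f(m(D^\tau))+o(1)$.

It remains to bound $\e Q(\pi)$. For each $\tau$ choose a clipped $\lambda^\tau$ that attains $\Gamma(D^\tau)$ up to $O(\delta\Lambda)$, and put $\beta^\tau_{uu'}:=1/\min(\lambda^\tau_u,\lambda^\tau_{u'})=o(1)$. Summing over all $\tau$ and all partial matchings $S$, including the empty one, define
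\[
U:=\sum_\tau\sum_S\Big(\prod_{u\in S}D_u^\tau\Big)\exp\sum_{u<u'\in S}\Big(\beta^\tau_{uu'}\xi_{uu'}-\tfrac{1+\delta}2(\beta^\tau_{uu'})^2w_{uu'}\Big).
\]
For large $n$ each exponential has mean at most $1$. Thus $\e U\le n^{|T|}2^n$, and $0\le\e\log U=o(n\log n)$.

The logarithm of each summand is at most $\log U$. Apply this to $\tau=\pi|_T$ and $S=\{u\in\pi:\lambda_u^\tau>z\}$, and integrate over $0<z<\lambda_0/\delta$. A link $u$ is present on an interval of length $\lambda^\tau_u$, and a pair of links on an interval of length $1/\beta^\tau_{uu'}$. Therefore
\[
Q(\pi)\le\sum_{u\in\pi}\lambda^\tau_u\log\frac1{D^\tau_u}+\frac{1+\delta}2\sum_{u<u'\in\pi}\beta^\tau_{uu'}w_{uu'}+\frac{\lambda_0}\delta\log U.
\]
Take expectations and apply (\ref{eq:dec}) to the middle term. This gives $\e Q(\pi)\le\e\Gamma(D^\tau)+O(\delta\Lambda)+o(\Lambda)$. Since $\delta$ is arbitrary, $\e M\le\Phi+o(\Lambda)$. \qed

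\subsection{Proof of the lower bound in Theorem \ref{thm:main} \label{sec:lower}}

We round a maximizing $D$ to a large family of permutations, and then show that one of them realizes the chance correlations prescribed by (\ref{eq:primal}).

\subsubsection{Rounding a doubly stochastic matrix}

Let $P_D$ be the law of a random map $[n]\to[n]$ whose values are drawn independently from the rows of $D$.

\begin{lemma}\label{lem:round}
Fix a power of two $L$. For each $D\in\DS$ there are a random $\pi\in\Sy$ and a random map $\phi:[n]\to[n]$ with the following properties.\\
{\bf a)} $\pi$ and $\phi$ differ on at most $L\sqrt n$ vertices.\\
{\bf b)} Averaged over distinct $i,j,k$, the total variation distance between the law of $(\phi(i),\phi(j),\phi(k))$ and its counterpart under $P_D$ is at most $3/L+o(1)$.\\
{\bf c)} $\e C(\pi)\le(1+1/L)C(D)+o(\Lambda)$.\\
{\bf d)} If $\GG\subseteq\Sy$ and $\Pry(\pi\in\GG)\ge\gamma>0$, then for each fixed $r\ge1$ we have
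$\sum_{\pi'\in\GG}\prod_{u\in\pi'}(D_u+n^{-r})\ge e^{-O(n)}$, with a constant depending on $L,\gamma,r$.
\end{lemma}

\begin{proof}
Every nonnegative matrix $R$ that is positive on the support of $D$ satisfies
\[
\log\operatorname{per}R\ge\sum_uD_u\log(R_u/D_u)-n.
\]
This is the scaling argument of \cite{LSW}. By continuity we may take $R$ positive. Scaling a row or column changes both sides equally, so by Sinkhorn's theorem we may take $R$ doubly stochastic. Then the sum is nonpositive, and $\operatorname{per}R\ge n!/n^n\ge e^{-n}$ by the Egorychev--Falikman theorem \cite{Egorychev}. By convex duality, the minimum of $\mathrm{KL}(\nu\|P_D)$ over laws $\nu$ on permutations with mean $D$ is therefore
\[
\sup_\theta\Big\{\sum_u\theta_uD_u-\log\operatorname{per}(D_ue^{\theta_u})\Big\}\le n.
\]
Let $\pi^1,\dots,\pi^L$ be independent samples from a minimizing $\nu$.

We \emph{merge} two permutations $\pi',\pi''$ as follows. Let $q=\lceil\sqrt n\rceil$. Cut each cycle of $(\pi')^{-1}\pi''$ of length at least $2q$ into arcs of lengths between $q$ and $2q$. The arcs and the uncut cycles are the \emph{pieces}. On each piece, an independent fair coin selects $\pi'$ or $\pi''$. If it selects $\pi''$ on an arc, send the arc's last vertex instead to the $\pi'$-image of its first vertex. Each piece is then mapped onto its $\pi'$-image. The result is a permutation fixing the seeds, and at most $\sqrt n$ values were corrected.

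Place $\pi^1,\dots,\pi^L$ at the leaves of a complete binary tree and merge upward, obtaining $\pi$ at the root. Let $h(i)$ be the leaf reached from the root by following the coins of the pieces containing $i$, and put $\phi(i):=\pi^{h(i)}(i)$. Then a) holds.

Let $\theta_{ij}$ be the probability that $i$ and $j$ share a piece in some merge, so that $\sum_{i<j}\theta_{ij}=O(Ln^{3/2})$. Fix two or three vertices. At any merge where two of them share a piece, give them fresh independent coins for the purpose of tracing their leaves. Their coins are now independent and fair given the past, so the traced leaves are independent, uniform, and independent of $\pi^1,\dots,\pi^L$. They differ from the leaves given by $h$ with probability at most the sum of the relevant $\theta_{ij}$.

Three uniform leaves are distinct with probability at least $1-3/L$, which proves b). The same coupling for pairs, together with a) and $c_{uu'}=O(\mu)$, gives
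\[
\e C(\pi)\le(1-1/L)C(D)+\e C(\pi^1)/L+O(L\mu n^{3/2}).
\]
The last term is $o(\Lambda)$, so Lemma \ref{lem:rows} gives c).

For d), let $\GG^+$ be the set of maps within Hamming distance $L\sqrt n$ of $\GG$. Let $\mathcal A$ be the event that $(\pi^{h_i}(i))_{i\in[n]}\in\GG^+$ for some $h\in[L]^n$. Then $\nu^{\otimes L}(\mathcal A)\ge\gamma$. Since $\mathrm{KL}(\nu^{\otimes L}\|P_D^{\otimes L})\le Ln$, data processing and a union bound over $h$ give
\[
e^{-(Ln+1)/\gamma}\le P_D^{\otimes L}(\mathcal A)\le L^nP_D(\GG^+).
\]
Summing over the possible sets of differing vertices,
\[
P_D(\GG^+)\le2^nn^{rL\sqrt n}\sum_{\pi'\in\GG}\prod_{u\in\pi'}(D_u+n^{-r}).\qedhere
\]
\end{proof}

\subsubsection{A large family of good permutations}

Let $D$ attain $\Phi$. Comparison with the identity gives $C(D)=O(\Lambda)$ and $\Phi=O(\Lambda)$. Take an optimal $y$ in (\ref{eq:primal}), extend it by zero, and set
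\[
\beta_{uu'}:=\min\big\{\sqrt{2(y_{uu'}+y_{u'u})/w_{uu'}},\ 1/(\delta\lambda_0)\big\},
\]
with $\beta_{uu'}:=0$ if $w_{uu'}=0$. Where the second entry is the smaller, $\sqrt{2w_{uu'}(y_{uu'}+y_{u'u})}\le2\delta\lambda_0(y_{uu'}+y_{u'u})$. Hence
\[
\sum_{u<u'}D_uD_{u'}\beta_{uu'}w_{uu'}\ge\Gamma(D)-2\delta\Lambda .
\]
Decrease $y$ so that $y_{uu'}+y_{u'u}=\beta_{uu'}^2w_{uu'}/2$. These numbers are at most some $\bar y=O(\delta^{-2}\log n/n)$. Put $b_u:=\sum_{u'}D_{u'}y_{uu'}$, so that $b_u\le\min(\ell_u,n\bar y)$. Choose a constant $r\ge1$ with $n\bar y\le r\log n$, and let $\omega_u:=D_u+n^{-r}$. Then $\omega_u\le2e^{-b_u}$, and each row of $\omega$ sums to at most $2$.

For a map $\phi$, define its score and its excess by
\begin{align*}
\mathrm{sc}(\phi)&:=\sum_{u<u'\in\phi}(\beta_{uu'}w_{uu'}-c_{uu'})+\Lambda f(m(\phi)),\\
\mathrm{ex}(\phi)&:=\sum_{u\in\phi}\Big|\sum_{u'\in\phi}y_{uu'}-b_u\Big|.
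\end{align*}
Take $\pi,\phi$ from Lemma \ref{lem:round}. We have $\beta_{uu'}w_{uu'}=O(\Lambda/(\delta n^2))$, and a) and b) give $\e(m(\pi)-m(D))^2=O(1/L)+o(1)$. Thus a)--c) give $\e\,\mathrm{sc}(\pi)\ge\Phi-3\delta\Lambda$ when $L$ and then $n$ are large. The score never exceeds $O(\Lambda/\delta)$. So $\mathrm{sc}(\pi)\ge\Phi-4\delta\Lambda$ with probability at least a constant times $\delta^2$, uniformly in large $L$.

The term of $\mathrm{ex}(\phi)$ at $u=(i,\phi(i))$ is $|\sum_{j\ne i}\zeta_{ij}|$, where
\[
\zeta_{ij}:=y_{u,(j,\phi(j))}-\sum_aD_{ja}y_{u,(j,a)},\qquad|\zeta_{ij}|\le\bar y.
\]
Under $P_D$ we would have $\e\zeta_{ij}\zeta_{ik}=0$ for $j\ne k$. By b), Cauchy--Schwarz and a),
\[
\e\,\mathrm{ex}(\pi)=O(\delta^{-2}L^{-1/2}n\log n)+o(n\log n).
\]
Fix $L$ large in terms of $\delta$. By Markov's inequality, $\pi$ lies with probability bounded away from zero in
\[
\GG:=\{\pi\in\Sy:\ \mathrm{sc}(\pi)\ge\Phi-4\delta\Lambda,\ \ \mathrm{ex}(\pi)\le\delta^2n\log n\}.
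\]
Write $\omega(\pi):=\prod_{u\in\pi}\omega_u$ and $b(S):=\sum_{u\in S}b_u$. By d), $\Omega:=\sum_{\pi\in\GG}\omega(\pi)\ge e^{-o(n\log n)}$. The bound on the excess gives
\begin{equation}\label{eq:budget}
\sum_{u<u'\in S}\beta_{uu'}^2w_{uu'}/2\le b(S)+\delta^2n\log n\qquad\text{for all }S\subseteq\pi\in\GG .
\end{equation}

\subsubsection{The second moment}

For $S\subseteq\pi\in\GG$, let $\LL_S:=\prod_{u<u'\in S}(1+\beta_{uu'}\xi_{uu'})$. Since $\beta=o(1)$, $\LL_\pi$ is the density of a probability law $\Pry_\pi$. Under this law the $\xi_{uu'}$ along $\pi$ are independent, with means $\beta_{uu'}w_{uu'}$ and second moments at most $2w_{uu'}$. Each $\log(1+\beta\xi)$ has mean $(1+o(1))\beta^2w/2$ and variance $O(\beta^2w)$.

Let $\mathcal E_\pi$ be the event that
\[
Q(\pi)\ge\sum_{u<u'\in\pi}\beta_{uu'}w_{uu'}-\delta\Lambda\quad\text{and}\quad
\log\LL_S\le b(S)+2\delta^2n\log n\ \text{ for all }S\subseteq\pi.
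\]
Then $\Pry_\pi(\mathcal E_\pi)\ge\frac12$ for large $n$. The first condition follows from Chebyshev's inequality. The second follows from (\ref{eq:budget}) and Bernstein's inequality with $x=n$, since there are $2^n$ subsets and each $\log\LL_S$ has variance $O(\delta^{-2}n\log n)$. Thus $V:=\sum_{\pi\in\GG}\omega(\pi)\LL_\pi\mathbf1_{\mathcal E_\pi}$ has $\e V\ge\Omega/2$.

Take $\pi,\pi'\in\GG$ and $S:=\pi\cap\pi'$. The products $\LL_\pi/\LL_S$ and $\LL_{\pi'}/\LL_S$ use none of the variables in $\LL_S$. Bound one factor $\LL_S$ using $\mathcal E_\pi$, and integrate the other, to get
\[
\e[\LL_\pi\LL_{\pi'}\mathbf1_{\mathcal E_\pi}]\le e^{b(S)+2\delta^2n\log n}\ \e\Big[\frac{\LL_\pi}{\LL_S}\cdot\frac{\LL_{\pi'}}{\LL_S}\Big].
\]
The remaining factors form two perfect matchings between the remaining variables $Z$ and $Z'$. Their union consists of alternating cycles. The variables are centered, so a cycle with $2k$ factors has expectation $1+\prod(\beta\sqrt w)\le1+(2\bar y)^k$. A cycle with $k=1$ comes from a transposition of $\pi^{-1}\pi'$, and there are at most $n/2$ of those. The last expectation is therefore at most $\exp(n\bar y+4N\bar y^2)=e^{o(n)}$.

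The permutations containing $S$ have total $\omega$-weight at most $2^ne^{-b(S)}$. Summing over $\pi$ and $S\subseteq\pi$ gives $\e V^2\le\Omega\,4^ne^{2\delta^2n\log n+o(n)}$. If $V>0$, then $M\ge\Phi-5\delta\Lambda$. Hence, for large $n$,
\begin{equation}\label{eq:weak}
\Pry(M\ge\Phi-5\delta\Lambda)\ge(\e V)^2/\e V^2\ge e^{-3\delta^2n\log n}.
\end{equation}

\subsubsection{Concentration and conclusion}

Talagrand's convex distance inequality \cite{Talagrand} gives the following for events $\mathcal A,\mathcal B$ in a product space. Suppose each point of $\mathcal B$ has a unit vector of nonnegative coordinate weights for which its weighted Hamming distance to $\mathcal A$ is at least $z$. Then $\Pry(\mathcal A)\Pry(\mathcal B)\le e^{-z^2/4}$.

We apply it to the independent variables $X_e,Y^0_e$. Let $\mathcal B$ be the event in (\ref{eq:weak}) with the exceptional event of probability $n^{-n}$ in Lemma \ref{lem:reduce} removed. At a point of $\mathcal B$, let $\pi$ attain $M$. With $\bar p:=\max_ep_e$, we always have
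\[
-\bar p\le Z_eZ'_{\pi e}\le X_eY^0_{\pi e}+\bar p.
\]
Give both $X_e$ and $Y^0_{\pi e}$ the weight $X_eY^0_{\pi e}+2\bar p$. Changing any set of coordinates lowers $M$ by at most their total weight, and the squared weights sum to $O(\lambda_0\Lambda)$. So, for a constant $c>0$ and every $K>0$,
\[
\Pry(M\le\Phi-5\delta\Lambda-K\delta\Lambda)\,\Pry(\mathcal B)\le e^{-cK^2\delta^2n\log n}.
\]
Taking $cK^2=4$ shows that $M\ge\Phi-O(\delta\Lambda)$ with high probability.

Since $\delta$ is arbitrary, $(\Phi-M)_+=o_\Pry(\Lambda)$. Also $|M|=O(\Lambda)$ outside an event of probability $n^{-n}$, and $|M|=O(n^2)$ always. Hence $\e(\Phi-M)_+=o(\Lambda)$. With Section \ref{sec:upper}, this gives $\e|M-\Phi|=o(\Lambda)$ and proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor:match}}

Use $f(x)=-K\min\{1,\operatorname{dist}(x,J)/\epsilon\}$ in (\ref{eq:main}). For a), take $K=\delta$. The maximum on the right is at most $\max\Psi-\delta\eta$. So every $\pi$ with $m(\pi)\in J$ falls short of the optimum by at least $\delta\eta-o_\Pry(\eta)$.

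For b), take $J=[0,1-2\epsilon]$. With high probability, $\st(\id)=\rT+o(\eta)$, and both $\max\st$ and $\max\Psi$ are at most $\rT+O(\eta)$. Suppose either condition in b) holds for $(\epsilon,\delta)$. For large $K$, the corresponding side of (\ref{eq:main}) is at most $\rT-\delta\eta+o(\eta)$, and hence so is the other side. Since $f$ vanishes on $J$, the other condition holds for $(2\epsilon,\delta/2)$. \qed

\subsection{Proof of Theorem \ref{thm:latent} \label{sec:latent}}

Here $v_{ij}\asymp1$ for $i\ne j$. By the Hoeffding and Chernoff bounds and Borel--Cantelli, almost surely for large $n$:
\begin{itemize}
\item $\|P_a-P_b\|^2\ge c'n|x_a-x_b|^2$ for all $a,b$, with $c'>0$ constant;
\item every ball of radius $O(n^{-1/4}\sqrt{\log n})$ contains at most $n^{\alpha+o(1)}$ positions;
\item every ball of fixed radius centered in the cube contains a fraction of the positions bounded away from zero.
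\end{itemize}
Rescaling $\lambda$ shows that $\sqrt\alpha B(t)$ is the infimum defining $B(t)$ with $\alpha\log n$ in place of $\log n$. Clipping applies to this infimum too. In particular, changing $t$ by $o(n)$ in $\ell^1$ changes $B(t)$ by $o(\Lambda)$. If $C_1(D)=O(\Lambda)$, then
\[
\sum_{u<u'}D_uD_{u'}|w_{uu'}-v_{ij}^2|\le\sqrt{2NC_1(D)}=o(n^2).
\]
For clipped $\lambda$ we may then replace $w_{uu'}$ by $v_{ij}^2$ in (\ref{eq:Gamma}), with error $o(\Lambda)$.

\emph{Upper bound.} Matrices with $C(D)$ above a large multiple of $\Lambda$ have $\Gamma(D)-C(D)\le-\Lambda$, so we may suppose $C(D)=O(\Lambda)$. Put $t_i:=1-D_{ii}$, so that $C(D)\ge A(t)$. Let
\[
S_i:=\{a:\|P_a-(DP)_i\|^2\le\sqrt n\log n\}.
\]
The first two properties give $|S_i|\le n^{\alpha+o(1)}$. By Lemma \ref{lem:rows} and Markov's inequality, the masses $\epsilon_i:=\sum_{a\notin S_i}D_{ia}$ sum to $o(n)$. By concavity of entropy,
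\[
\sum_{a\ne i}D_{ia}\ell_{ia}\le(\alpha t_i+\epsilon_i+o(1))\log n .
\]
Take a clipped near-minimizer $(\lambda_i)$ for $\sqrt\alpha B(t)$. In (\ref{eq:Gamma}), use $\lambda_{ia}=\lambda_i$ for $a\ne i$ and $\lambda_{ii}=\lambda_0/\delta$. The diagonal links contribute at most $n\lambda_0/\delta=o(\Lambda)$ to the first sum, and pairs of them contribute $O(\delta\Lambda)$ to the second. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:latent}
\Gamma(D)-C(D)\le\sqrt\alpha B(t)-A(t)+o(\Lambda).
\end{equation}

\emph{Lower bound.} If $\alpha=0$, take the identity matrix. Otherwise fix $t$, and divide the cube into $O(n^{d/4})$ cells of diameter $O(n^{-1/4})$. Set $t$ to zero on each cell where its sum is below $n^\alpha/\log n$. This changes $t$ by $o(n)$ in $\ell^1$ and does not increase $A(t)$. Let $D$ be block diagonal over the cells, equal to the identity on the cells just emptied. On any other cell, where $t$ has sum $T$, let
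\[
D_{ia}:=t_it_a/T+(1-t_i)\mathbf1[a=i].
\]
Then $D\in\DS$. Since $W$ is Lipschitz, $C_1(D)=O(n^{3/2})=o(\Lambda)$, and so $C(D)\le A(t)+o(\Lambda)$. Also $1-D_{ii}=t_i-o(1)$, and $\ell_{ia}\ge(\alpha-o(1))\log n$ for $a\ne i$.

Given a clipped $(\lambda_u)$, let $\lambda_i$ be the $D_{ia}$-weighted average of the $\lambda_{ia}$ with $a\ne i$. The function $1/\min(x,x')$ is convex and is at least $1/x$. By Jensen's inequality, the objective in (\ref{eq:Gamma}) is at least $\sqrt\alpha B(t)-o(\Lambda)$. Thus $\Gamma(D)\ge\sqrt\alpha B(t)-o(\Lambda)$, and Theorem \ref{thm:main} gives the stated formula.

\emph{The threshold.} Let $\bar t$ be the mean of $t$, and put $a_i:=\sum_jv_{ij}$ and $g_i:=(2\log n\sum_jv_{ij}^2)^{1/2}$. The parenthesis in the definition of $B$ lies between its last two terms and $t_i/\lambda_i+t_j/\lambda_j$. Hence
\[
(1-O(\bar t))\sum_it_ig_i\le B(t)\le\sum_it_ig_i,\qquad
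A_1(t)=(1-O(\bar t))\sum_it_ia_i,\qquad A_1(t)\asymp\bar tn^2.
\]
In particular $\varrho^*\asymp\eta$. If $\varrho_E\ge(\sqrt\alpha+\epsilon)\varrho^*$, the right side of (\ref{eq:latent}) is at most $-\epsilon\varrho^*A_1(t)+o(\Lambda)$, and Corollary \ref{cor:match}b) applies.

Suppose instead that $\varrho_E\le(\sqrt\alpha-\epsilon)\varrho^*$. For small $\gamma>0$ and $\bar t\le\gamma$, the ratio $B/A_1$ is at most $(1+O(\gamma))\max_ig_i/a_i$. This value is attained, up to a factor $1-O(\gamma)$, by setting $t=\gamma$ within distance $\gamma$ of a maximizing position and $t=0$ elsewhere. So some $t$ with $\bar t$ bounded away from zero has $B(t)/A_1(t)\ge(1-\epsilon/2)\varrho^*$. It follows that $\max(\Gamma-C)$ is at least a positive constant times $\Lambda$. On the other hand, the right side of (\ref{eq:latent}) is at most $O(\bar t\Lambda)+o(\Lambda)$. Corollary \ref{cor:match}a) therefore excludes match ratios near $1$. \qed

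\subsection{Proof of Theorem \ref{thm:phantom}}

Averaging over the independent $p_e$ gives correlated Erd\H{o}s--R\'enyi graphs with density $p$ and edge correlation $\varrho$, as observed in \cite[Theorem 2]{Phantom}. We work in that model, with $v:=p(1-p)$. By passing to subsequences, assume $\varrho/\hat q\to\gamma\in[0,\infty]$.

\emph{Part b).} Apply Section \ref{sec:latent} with $d=0$. A constant $\lambda$ gives
\[
\frac{B(t)-A(t)}\kappa\le\bar t\,(2-\bar t\,)\Big(\frac{2\eta}{\sqrt{2-\bar t}}-\varrho\Big)+o(\eta),\qquad 0\le\bar t\le1-s/n.
\]
Equality holds at $t=0$. By convexity and symmetry, it also holds at the indicator of the nonseeds. The quantity $2\eta/\sqrt{2-\bar t}$ increases strictly, and equals $\hat q$ at the right endpoint. So in the limit the maximum is attained only at the endpoints, and only at $\gamma=1$ do they tie. By Corollary \ref{cor:match}a), with high probability one of the following holds:
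\begin{itemize}
\item[(I)] $\gamma\ge1$ and $\hat\pi$ moves $o(n)$ vertices;
\item[(II)] $\gamma\le1$ and $\hat\pi$ fixes $o(n)$ nonseeds.
\end{itemize}
This proves b).

\emph{Part a).} Let $Q_1$ be the part of $Q$ from the $N_1$ pairs of nonseeds, and $Q_2$ the part from the $N_2$ seed--nonseed pairs. The rest of $Q$ does not depend on $\pi$ and is $o_\Pry(\Lambda)$. Lemma \ref{lem:reduce} also applies to the graphs on the nonseeds, and expresses $\st_r$ through $Q_1$.

In case (I), Bernstein's inequality over $e^{o(n\log n)}$ permutations gives $Q_1(\hat\pi),Q_2(\hat\pi)=o(\Lambda)$. Optimality forces $C(\hat\pi)=o(\Lambda)$, so $\st_r(\hat\pi)=\varrho+o(\eta)$.

In case (II), the two kinds of pairs contribute $\varrho vN_1$ and $\varrho vN_2$ to $C(\hat\pi)$, up to $o(\Lambda)$. The optimal value found above then gives $Q_1(\hat\pi)+Q_2(\hat\pi)=\hat qv(N_1+N_2)+o(\Lambda)$. For each fixed $\theta\in(0,2)$, Bernstein's inequality with $x=(n-s)\log n$ shows that with high probability all $\pi\in\Sy$ satisfy
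\[
\theta Q_1(\pi)+Q_2(\pi)\le\hat qv\sqrt{(N_1+N_2)(\theta^2N_1+N_2)}+o(\Lambda).
\]
At $\hat\pi$ this is an equality for $\theta=1$. Subtracting, and letting $\theta\to1$ from each side, gives $Q_1(\hat\pi)=\hat qvN_1+o(\Lambda)$. Hence $\st_r(\hat\pi)=\hat q+o(\eta)$.

\emph{Part c).} Let $q_{ab}:=\Pry(X_e=a,Y_e=b)$. By \cite[Theorem 4]{WXY}, if $n(\sqrt{q_{00}q_{11}}-q_{01})^2\ge(1+\epsilon')\log n$ for a fixed $\epsilon'>0$, then with high probability the optimal match among all permutations is the identity. The quantity $\sqrt{q_{00}q_{11}}-q_{01}$ increases with $\varrho$ and is asymptotic to $\varrho/2$ as $\varrho\to0$. This gives the first assertion.

For the second we use transpositions, as in \cite{WXY}. Fix $z$ with $\max(0,2-\epsilon)<z<2$, and a set $R$ of $\lfloor n/\log n\rfloor$ nonseeds. Transposing $i,j\in R$ lowers $\Delta/2$ by
\[
-\sum_{k\ne i,j}(X_{ik}-X_{jk})(Y_{ik}-Y_{jk})=T_{ij}-2\varrho vn+O(\sqrt n),
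\]
where $T_{ij}$ is the centered sum over $k\notin R$. By Hoeffding's inequality, the error bound holds for all $i,j$ with high probability. It suffices to find a pair with $T_{ij}\ge2zv\sqrt{n\log n}$.

Since $\varrho\to0$, the variance of $T_{ij}$ is $(4+o(1))v^2n$, and that of $T_{ij}+T_{ik}$ is $(10+o(1))v^2n$. Both are sums of bounded independent identically distributed terms. By Cram\'er's moderate deviation theorem, a given pair succeeds with probability $n^{-z^2/2+o(1)}$, and two overlapping pairs both succeed with probability at most $n^{-4z^2/5+o(1)}$. Disjoint pairs are independent. The number of successes thus has mean $n^{2-z^2/2+o(1)}\to\infty$, and its variance divided by its squared mean is at most $o(1)+n^{z^2/5-1+o(1)}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:mse}}

Write $\Delta:=\Delta(\id)$, $T:=\sum_e(X_e+Y_e)$, $R:=\sum_e(X_e-Y_e)$, and $K:=T(2N-T)$. Note that $K\ge N\Delta$. Under random swaps, $R$ is a sum of $\Delta$ independent signs, so $R^2$ has mean $\Delta$ and variance $2\Delta(\Delta-1)$. Let $\e'$ denote the average over swaps. For $\Delta>0$,
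\[
1-\overline{\st}=\e'\frac{2N\Delta}{K+R^2},\qquad 1-\st'=\frac{2N\Delta}{K+\Delta},\qquad
\st'-\overline{\st}=\e'\frac{2N\Delta(R^2-\Delta)^2}{(K+\Delta)^2(K+R^2)}.
\]
The two statistics agree when $\Delta=0$. Thus both lie in $[-1,1]$, and $0\le\st'-\overline{\st}\le4/N^2$.

Take all $\varrho_e=0$. Let one $p_e$ equal $1$ and the others equal $\theta/(2N)$, with $\theta>0$ fixed. As $N\to\infty$, $\rT\to2/(\theta+2)$, $\Delta$ converges in law to a Poisson$(\theta)$ variable $J$, and $T=\Delta+2$ with high probability. Jointly in law, both statistics converge to $2/(J+2)$, and $N^2(\st'-\overline{\st})$ converges to $J^2(J-1)/(2(J+2)^3)$. With $h(j):=j^2(j-1)/(j+2)^4$, bounded convergence gives
\[
N^2\big[\e(\st'-\rT)^2-\e(\overline{\st}-\rT)^2\big]\longrightarrow
\frac{2}{\theta+2}\,\e[h(J)(\theta-J)]=-\frac{2\theta}{\theta+2}\,\frac{d}{d\theta}\e h(J).
\]
The function $\e h(J)$ is positive and tends to $0$ as $\theta\to\infty$. Its derivative is therefore negative at some $\theta$, and for that $\theta$ the limit is positive. \qed

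\section{Summary and future directions}

In dense correlated Bernoulli graphs, the optimal alignment strength is given by one variational problem over doubly stochastic matrices. Moving away from the identity can only lose total correlation, while spreading the rows gains phantom correlation. Stable matchability holds exactly when the loss exceeds the gain by a margin. Evaluating this balance gives the hockey stick law of \cite{Phantom} and the threshold for latent position graphs.

Three questions remain. The formula does not detect $o(n)$ misplaced vertices, so a criterion for exact recovery under arbitrary parameters needs a finer analysis. When $n\mu^2=O(\log n)$, the quadratic cost $r^2/2$ is no longer accurate and a different formula is required. Finally, our results concern optimal matches, and they leave open the part of the conjecture in \cite{Phantom} about the approximate SGM algorithm.

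\begin{thebibliography}{99}

\bibitem{AFK} S.~Arora, A.~Frieze, H.~Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, {\em Mathematical Programming} {\bf 92} (2002), pp 1--36.

\bibitem{BK} E.~Bolthausen, N.~Kistler, On a nonhierarchical version of the generalized random energy model, {\em Annals of Applied Probability} {\bf 16} (2006), pp 1--14.

\bibitem{DFW} J.~Ding, Y.~Fei, Y.~Wang, Efficiently matching random inhomogeneous graphs via degree profiles, arXiv:2310.10441.

\bibitem{DGH} H.~Du, S.~Gong, R.~Huang, The algorithmic phase transition of random graph alignment problem, arXiv:2307.06590.

\bibitem{Egorychev} G.P.~Egorychev, The solution of van der Waerden's problem for permanents, {\em Advances in Mathematics} {\bf 42} (1981), pp 299--305.

\bibitem{Source} D.E.~Fishkind, A.~Athreya, L.~Meng, V.~Lyzinski, C.E.~Priebe, On a complete and sufficient statistic for the correlated Bernoulli random graph model, arXiv preprint (2020).

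\bibitem{TotCor} D.E.~Fishkind, L.~Meng, A.~Sun, C.E.~Priebe, V.~Lyzinski, Alignment strength and correlation for graphs, {\em Pattern Recognition Letters} {\bf 125} (2019), pp 295--302.

\bibitem{Phantom} D.E.~Fishkind, F.~Parker, H.~Sawczuk, L.~Meng, E.~Bridgeford, A.~Athreya, C.E.~Priebe, V.~Lyzinski, The Phantom Alignment Strength Conjecture: practical use of graph matching alignment strength to indicate a meaningful graph match, arXiv:2103.00624.

\bibitem{Frieze} A.~Frieze, On the independence number of random graphs, {\em Discrete Mathematics} {\bf 81} (1990), pp 171--175.

\bibitem{Hajek} B.~Hajek, Performance of global load balancing by local adjustment, {\em IEEE Transactions on Information Theory} {\bf 36} (1990), pp 1398--1414.

\bibitem{LSW} N.~Linial, A.~Samorodnitsky, A.~Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents, {\em Combinatorica} {\bf 20} (2000), pp 545--568.

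\bibitem{LS} V.~Lyzinski, D.L.~Sussman, Matchability of heterogeneous networks pairs, arXiv:1705.02294.

\bibitem{Montanari} A.~Montanari, Estimating random variables from random sparse observations, {\em European Transactions on Telecommunications} {\bf 19} (2008), pp 385--403.

\bibitem{RS} M.Z.~R\'acz, A.~Sridhar, Matching correlated inhomogeneous random graphs using the $k$-core estimator, arXiv:2302.05407.

\bibitem{RT} P.~Raghavendra, N.~Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, {\em Proceedings of SODA} (2012), pp 373--387.

\bibitem{Talagrand} M.~Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, {\em Publications Math\'ematiques de l'IH\'ES} {\bf 81} (1995), pp 73--205.

\bibitem{Vassaux} L.~Vassaux, Graph alignment in sparse inhomogeneous models via self-overlap, arXiv:2607.14948.

\bibitem{WXY} Y.~Wu, J.~Xu, S.H.~Yu, Settling the sharp reconstruction thresholds of random graph matching, arXiv:2102.00082.

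\bibitem{YG} M.H.~Ahmad Yarandi, L.~Ganassali, Sharp statistical thresholds for attributed Gaussian graph matching, arXiv:2603.23305.

\end{thebibliography}
\end{document}
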